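# SHARP CONDITIONS FOR THE REGULARIZING PROPERTY OF THE TRUNCATED NEWTON-CG ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke's truncated Newton-CG algorithm for a nonlinear equation $F(a)=u$ in Hilbert spaces has two parameters: the inner tolerance $0<\rho<1$ and the factor $\tau>1$ of the discrepancy principle. With a final backtracking step in the inner iteration, it is known to regularize locally for $\rho^2\tau>2$, if $F'$ is continuous and bounded and the Taylor remainder is at most $C\|\tilde a-a\|\,\|F(\tilde a)-F(a)\|$. It is shown here that, for the same algorithm and the same operators, $\rho\tau>1$ suffices, and that the initial guess may be any point within distance less than $\arcsin(\rho)/C$ of a solution, in the ball where these assumptions hold. Neither bound can be improved. Under the tangential cone condition with constant $\eta<1$, the algorithm regularizes for all such operators if and only if $\arcsin\eta+\arcsin(1/\tau)\le\arcsin\rho$.

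**Key words.** Nonlinear ill-posed problems, inexact Newton method, conjugate gradient method, discrepancy principle, tangential cone condition, radius of convergence.

**AMS subject classifications.** 65J15, 65J20

## 1. Introduction

Many identification problems take the form

$$F(a)=u,\qquad F:\mathcal D(F)\subset\mathcal X\to\mathcal Y, \tag{1.1}$$

where $a$ does not depend continuously on $u$, and only data $u^\delta$ with

$$\|u^\delta-u\|\le\delta \tag{1.2}$$

are available. The truncated Newton-CG algorithm of Hanke [6] applies the conjugate gradient method to each linearized equation until its residual has been reduced by a factor $\rho<1$. The Newton iteration is stopped when $\|u^\delta-F(a_n)\|\le\tau\delta$.

Its analysis rests on a bound for the remainder $R(\tilde a;a)=F(\tilde a)-F(a)-F'(a)(\tilde a-a)$ in a ball $\mathcal B$ around a solution $a^\dagger$. This is either

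$$\|R(\tilde a;a)\|\le C\,\|\tilde a-a\|\,\|F(\tilde a)-F(a)\|,\qquad a,\tilde a\in\mathcal B, \tag{1.3}$$

which holds, for instance, in the identification of a sufficiently smooth diffusion coefficient from distributed data [5], or the tangential cone condition of [8],

$$\|R(\tilde a;a)\|\le\eta\,\|F(\tilde a)-F(a)\|,\qquad a,\tilde a\in\mathcal B,\quad 0\le\eta<1. \tag{1.4}$$

The main result of [6] (Theorem 5.3, with Proposition 5.1) states that under (1.3) the algorithm, supplemented by a backtracking step, is a regularization method if $\rho^2\tau>2$ and the initial guess $a_0$ is close enough to $a^\dagger$. The explicit bound given there is

$$C\|a^\dagger-a_0\|<\frac{\rho^2\tau-2}{2(1+\tau)}. \tag{1.5}$$

Under (1.4) the corresponding requirement is $\rho^2>2\eta+2(1+\eta)/\tau$. These restrictions are described in [6] as conservative.

Later work has extended the theory in several directions. Rieder [15, 16] obtained convergence rates for inexact Newton methods under stronger assumptions on $F$, and Jin [9] proved optimal rates for linear inner schemes. General convergence theories under cone conditions, with sufficient conditions on the tolerances, are due to Lechleiter and Rieder [10] and to Margotti, Pauleti and Rieder [12].

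Milder parameter restrictions are known for other iterations. The Levenberg-Marquardt scheme needs $\rho\tau>1$ and $C\|a^\dagger-a_0\|<(\rho\tau-1)/(1+\tau)$ under (1.3), see [5]. Under (1.4) the condition used in [1] is $\rho>\eta+(1+\eta)/\tau$. Gradient type methods can handle every $\eta<1$, see [11]. Their usual requirement is $\tau>(1+\eta)/(1-\eta)$, as in the recent paper [3]; see also [7] for Landweber's method with $\tau$ close to one.

This paper determines the exact conditions for the algorithm of [6] with backtracking. Let $F'$ be continuous and bounded in $\mathcal B$, let $a_0\in\mathcal B$, and let $0<\rho<1<\tau$. Under (1.3) the algorithm is a regularization method if

$$\rho\tau>1\qquad\text{and}\qquad C\|a^\dagger-a_0\|<\arcsin\rho . \tag{1.6}$$

Under (1.4) it is a regularization method if

$$\arcsin\eta+\arcsin(1/\tau)\le\arcsin\rho . \tag{1.7}$$

Both statements are contained in Theorem 6.2. Section 7 shows that they are best possible for the respective classes of operators:

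- For $\rho\tau\le1$ under (1.3), and for every triple $(\eta,\rho,\tau)$ violating (1.7) under (1.4), there is a problem on which the algorithm fails for arbitrarily small noise levels and arbitrarily good initial guesses.
- The number $\arcsin\rho$ in (1.6) cannot be increased.

For the values $\rho=0.9$, $\tau=2.5$ mentioned in [6], the bound (1.5) is below $0.004$, whereas $\arcsin\rho>1.1$. In particular, (1.6) admits initial guesses for which the cone constant $C\|a^\dagger-a_0\|$ supplied by (1.3) exceeds one. Condition (1.7) is also weaker than the condition of [1]. It can be met by some $\rho<1$ exactly when $\tau>(1-\eta^2)^{-1/2}$, so that for $\eta=1/2$ the familiar $\tau>3$ becomes $\tau>2/\sqrt3$.

Under (1.3) the threshold $\rho\tau>1$ remains valid without backtracking, with a smaller radius and with convergence along subsequences (Theorem 6.3).

The proofs use two tools. The first is an identity which compares the error of a conjugate gradient iterate with the *initial* error instead of the preceding one. The second is a triangle inequality which allows noise and nonlinearity to be added as angles. The passage from error reduction to convergence follows [6, 8].

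## 2. The algorithm

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, and $\mathcal B\subset\mathcal D(F)$ is an open ball of finite radius centered at a solution $a^\dagger$ of (1.1). The operator $F$ is continuously Fréchet differentiable in $\mathcal B$ with $\|F'(a)\|\le M$; these properties are also used in [6]. The parameters satisfy $0<\rho<1<\tau$, and $a_0\in\mathcal B$ does not depend on the data.

For a bounded linear operator $T:\mathcal X\to\mathcal Y$ and $y\neq0$, the conjugate gradient method for the normal equation (CGNE) starts from $x_0=0$, $r_0=w_0=y$ and computes

$$\begin{aligned}
x_{k+1}&=x_k+\alpha_kT^\star w_k, & \alpha_k&=\|T^\star r_k\|^2/\|TT^\star w_k\|^2,\\
r_{k+1}&=y-Tx_{k+1},\\
w_{k+1}&=r_{k+1}+\beta_kw_k, & \beta_k&=\|T^\star r_{k+1}\|^2/\|T^\star r_k\|^2 .
\end{aligned}\tag{2.1}$$

The following facts are standard [2, 4]. As long as $T^\star r_k\ne0$, the next step is defined and $\|r_{k+1}\|<\|r_k\|$. The iterate $x_k$ minimizes $\|y-Tx\|$ over $\operatorname{span}\{(T^\star T)^jT^\star y: 0\le j<k\}$. The norms $\|r_k\|$ tend to $\operatorname{dist}(y,\mathcal R(T))$, and attain this value if $T^\star r_k=0$. By the minimization property $r_i$ is orthogonal to $r_j-r_i$ for $j\le i$, that is,

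$$\langle r_i,r_j\rangle=\|r_i\|^2,\qquad j\le i. \tag{2.2}$$

Hence the residual norm decreases strictly along the polygon through $x_0,x_1,\dots$

The inner iteration stops at the first $k$ with $\|r_k\|<\rho\|y\|$. Such an index exists if and only if

$$\operatorname{dist}(y,\mathcal R(T))<\rho\|y\| . \tag{2.3}$$

Otherwise the algorithm is said to *break down*. Backtracking replaces $x_k$ by the point $\hat x$ of the segment $[x_{k-1},x_k]$ with $\|y-T\hat x\|=\rho\|y\|$.

**Algorithm 2.1** ([6, Algorithm 2.1 with (5.5), (5.6)]). Set $a_0^\delta=a_0$. For $n=0,1,\dots$:

1. Put $y=u^\delta-F(a_n^\delta)$. If $\|y\|\le\tau\delta$, set $n(\delta)=n$ and return $a_n^\delta$.
2. Otherwise compute $\hat x$ for $T=F'(a_n^\delta)$ and $y$, and put $a_{n+1}^\delta=a_n^\delta+\hat x$.

The version with $x_k$ in place of $\hat x$ will be called the *plain variant*.

Algorithm 2.1 is called *regularizing* if there is a solution $a_*$ of (1.1) with the following property. For every sequence $\delta_\nu\to0$ of positive numbers and all data $u^{\delta_\nu}$ satisfying (1.2), the algorithm terminates for large $\nu$ without breaking down or leaving $\mathcal B$, and its outputs converge to $a_*$ in norm.

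## 3. An error identity for CGNE

Example 3.3 of [6] shows that the error of CGNE can increase from one step to the next while the residual is far above the noise level. The outer iteration, however, only needs a comparison of the last inner iterate with $x_0=0$. The following identity provides it. Its ingredients, the vectors $w_k$ and the relation (2.2), are those of [6, Theorem 3.1].

**Theorem 3.1.** *Suppose that $k\ge1$ steps of (2.1) are defined. For $0\le\lambda\le1$ let*

$$\bar x=(1-\lambda)x_{k-1}+\lambda x_k,\qquad m^2=(1-\lambda)\|r_{k-1}\|^2+\lambda\|r_k\|^2 .$$

*Then $m\ge\|y-T\bar x\|$, and $\bar x=T^\star v$ with $v=\sum_{j<k}c_jr_j$ and $c_j\ge0$. For every $x\in\mathcal X$,*

$$\|x\|^2-\|x-\bar x\|^2=\sum_{j<k}c_j\Big(\|T(x-x_j)\|^2+m^2-\|y-Tx\|^2\Big). \tag{3.1}$$

*Proof.* The bound for $m$ follows from convexity. By (2.1), $\bar x=T^\star v$ with

$$v=\sum_{i<k-1}\alpha_iw_i+\lambda\alpha_{k-1}w_{k-1}, \tag{3.2}$$

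and each $w_i$ is a nonnegative combination of $r_0,\dots,r_i$. This defines the $c_j$.

Let $\bar r=y-T\bar x$ and $\xi=y-Tx$. By (2.2), $\langle y,r_j\rangle=\|r_j\|^2$ and $\langle\bar r,r_j\rangle=m^2$ for all $j<k$. Therefore

$$\|x\|^2-\|x-\bar x\|^2=\langle 2Tx-T\bar x,v\rangle=\langle y+\bar r-2\xi,v\rangle=\sum_{j<k}c_j\big(\|r_j\|^2+m^2-2\langle\xi,r_j\rangle\big). \tag{3.3}$$

Since $r_j-\xi=T(x-x_j)$, this is (3.1). □

Thus $\|x-\bar x\|\le\|x\|$ whenever $\|y-T\bar x\|\ge\|y-Tx\|$. The next lemma makes this quantitative. It also allows the comparison element to be shortened, which is needed to reach the sharp constants.

**Lemma 3.2.** *Let $y\neq0$ and $e\in\mathcal X$, and assume that*

$$\|y-sTe\|\le\sigma\|y\|\qquad\text{for some } s\in[0,1]\text{ and }\sigma<\rho. \tag{3.4}$$

*Then the inner iteration stops at some index $k$. Let $\bar x\in[\hat x,x_k]$, write $\bar x=T^\star v$ as in Theorem 3.1, and put $D=\|e\|^2-\|e-\bar x\|^2$. Then*

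$$\|v\|\ge(1-\rho)\|y\|/\|T\|^2, \tag{3.5}$$

*and the following statements hold.*

(a) *If $\bar x=\hat x$, then $D\ge2(\rho-\sigma)\|y\|\|v\|$ and $D\ge(1-\rho)^3\|y\|^2/\|T\|^2$.*

(b) *If $\sigma<\rho/2$, then $D\ge(\rho-2\sigma)\|y\|\|v\|$.*

(c) *In any case, $\|\bar x\|\le\rho\|e\|/(\rho-\sigma)$.*

*Proof.* Condition (3.4) implies (2.3) and $s>0$. Inequality (3.5) follows from $\|TT^\star v\|\ge\|y\|-\|y-T\bar x\|\ge(1-\rho)\|y\|$.

Apply (3.3) to $x=se$, for which $\|\xi\|\le\sigma\|y\|$. Its left-hand side is $S=2s\langle e,\bar x\rangle-\|\bar x\|^2$. If $S\ge0$, then $\langle e,\bar x\rangle\ge0$, and hence $D\ge S$. It therefore suffices to prove (a) and (b) for $S$. By (3.3),

$$S\ge\sum_{j<k}c_jb_j,\qquad b_j=\|r_j\|^2+m^2-2\sigma\|y\|\|r_j\| .$$

Since $\|r_j\|\ge\rho\|y\|$ for $j<k$, one has $b_j\ge(\rho-2\sigma)\|y\|\|r_j\|$. Together with $\sum c_j\|r_j\|\ge\|v\|$ this gives (b).

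If $\bar x=\hat x$, then $m\ge\rho\|y\|$, so that $b_j\ge2(\rho-\sigma)\|y\|\|r_j\|$. This gives the first inequality of (a). Moreover,

$$b_0\ge(1+\rho^2-2\sigma)\|y\|^2\ge(1-\rho)^2\|y\|^2 .$$

For $k=1$ one has $v=c_0y$, and (3.5) yields $c_0\ge(1-\rho)/\|T\|^2$. For $k\ge2$, (3.2) yields $c_0\ge\alpha_0\ge1/\|T\|^2$. The second inequality of (a) now follows from $S\ge c_0b_0$.

Finally, (3.3) with $x=0$ and $\xi=y$ shows that $\|\bar x\|^2=\sum c_j(\|r_j\|^2-m^2)$. Returning to $x=se$,

$$\langle x,\bar x\rangle=\langle y-\xi,v\rangle\ge\Big(1-\frac\sigma\rho\Big)\sum_{j<k}c_j\|r_j\|^2\ge\Big(1-\frac\sigma\rho\Big)\|\bar x\|^2,$$

which implies (c). □

The following stability property is essentially contained in [6, Lemmas 3.4 and 5.2].

**Lemma 3.3.** *Let $T$ and $y$ satisfy (2.3), with stopping index $k$, and let $T_\nu\to T$, $y_\nu\to y$ in norm. Then the inner iteration for $T_\nu$, $y_\nu$ stops for large $\nu$, at an index $k_\nu$, and $\hat x^\nu\to\hat x$. A subsequence of the iterates $x^\nu_{k_\nu}$ converges to $x_k$ or to $\hat x$.*

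*Proof.* For $j<k$ one has $\|r_j\|>\operatorname{dist}(y,\mathcal R(T))$, and hence $T^\star r_j\ne0$. Thus the first $k$ steps of (2.1) depend continuously on $T$ and $y$. Since $\|r_j\|>\rho\|y\|$ for $j\le k-2$, it follows that $k_\nu\in\{k-1,k\}$ for large $\nu$. The value $k-1$ can occur infinitely often only if $\|r_{k-1}\|=\rho\|y\|$, and then $x_{k-1}=\hat x$. This proves the last assertion.

Every subsequence of $\{\hat x^\nu\}$ has a further subsequence converging to a point of the polygon through $x_0,\dots,x_k$ with residual norm $\rho\|y\|$. The only such point is $\hat x$. □

## 4. Noise and nonlinearity as angles

For $y,g\in\mathcal Y$ with $y\ne0$ define

$$\Theta(y,g)=\arcsin\Big(\min_{0\le s\le1}\frac{\|y-sg\|}{\|y\|}\Big)\in[0,\pi/2].$$

Condition (3.4) then reads $\Theta(y,Te)\le\arcsin\sigma$. Although $\Theta$ is not symmetric, it satisfies a triangle inequality. A similar addition of arcsines is known for the gap between subspaces [14].

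**Lemma 4.1.** *If $y,z\neq0$, then $\Theta(y,g)\le\Theta(y,z)+\Theta(z,g)$.*

*Proof.* Let $\psi=\Theta(y,z)$ and $\phi=\Theta(z,g)$. It can be assumed that $\phi+\psi<\pi/2$ and $\|y\|=1$. There are $s_1,s_2\in[0,1]$ such that $z'=s_1z$ and $g'=s_1s_2g$ satisfy

$$\|y-z'\|\le\sin\psi,\qquad\|z'-g'\|\le\|z'\|\sin\phi .$$

If $\phi=0$ or $\psi=0$, the assertion follows at once. Otherwise let $s=1-\tan\phi\tan\psi\in(0,1)$. Then

$$\|y-sz'\|^2+s(1-s)\|z'\|^2=1-s+s\|y-z'\|^2\le1-s\cos^2\psi .$$

The Cauchy-Schwarz inequality in $\mathbb R^2$ now gives

$$\begin{aligned}
\|y-sg'\|^2&\le\big(\|y-sz'\|+s\|z'\|\sin\phi\big)^2\\
&\le(1-s\cos^2\psi)\Big(1+\frac{s\sin^2\phi}{1-s}\Big)=\frac{(1-s\cos^2\psi)(1-s\cos^2\phi)}{1-s}.
\end{aligned}$$

Here $1-s\cos^2\psi=\sin\psi\,\sin(\phi+\psi)/\cos\phi$, and the same holds with $\phi$ and $\psi$ interchanged. The right-hand side therefore equals $\sin^2(\phi+\psi)$. □

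A direct application of (1.3) bounds the angle of the linearization by $\arcsin(C\|\tilde a-a\|)$, and is useless for $C\|\tilde a-a\|\ge1$. Applying (1.3) along the whole segment removes the arcsine.

**Lemma 4.2.** *If (1.3) holds, $a,\tilde a\in\mathcal B$, and $F(\tilde a)\ne F(a)$, then*

$$\Theta\big(F(\tilde a)-F(a),\,F'(a)(\tilde a-a)\big)\le C\|\tilde a-a\| .$$

*Proof.* Let $h=\tilde a-a$ and $c=C\|h\|$. Define $z(0)=F'(a)h$ and $z(t)=(F(a+th)-F(a))/t$ for $0<t\le1$. This function is continuous on $[0,1]$ and continuously differentiable on $(0,1]$, with

$$z'(t)=R(a;a+th)/t^2 .$$

Hence $\|z'(t)\|\le c\|z(t)\|$ by (1.3). Gronwall's inequality yields

$$\|z(t)-z(t')\|\le(e^{c|t-t'|}-1)\|z(t')\|,\qquad t,t'\in[0,1].$$

As $z(1)\ne0$, it follows that $z$ has no zeros. Lemma 4.1, applied to the points $z(j/N)$, gives $\Theta(z(1),z(0))\le N\arcsin(e^{c/N}-1)$ for large $N$. The right-hand side tends to $c$. □

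Both classes of operators can now be treated together. Assume that there are constants $K,\phi,C\ge0$ such that, for all $a,\tilde a\in\mathcal B$,

$$\begin{aligned}
&\|F'(a)(\tilde a-a)\|\le K\|F(\tilde a)-F(a)\|,\\
&\Theta\big(F(\tilde a)-F(a),F'(a)(\tilde a-a)\big)\le\phi+C\|\tilde a-a\|\quad\text{if }F(\tilde a)\ne F(a).
\end{aligned}\tag{4.1}$$

Condition (1.3) implies (4.1) with $\phi=0$ and $K=1+C\operatorname{diam}\mathcal B$. Condition (1.4) implies it with $\phi=\arcsin\eta$, $C=0$ and $K=2$.

Let $a_*\in\mathcal B$ be any solution of (1.1), let $a\in\mathcal B$, and suppose that $y=u^\delta-F(a)$ satisfies $\|y\|>\delta\ge0$. Then $z=u-F(a)$ is nonzero and $\|y-z\|\le\delta$. Lemma 4.1 and (4.1) give

$$\Theta\big(y,F'(a)(a_*-a)\big)\le\arcsin\frac{\delta}{\|y\|}+\phi+C\|a_*-a\| . \tag{4.2}$$

## 5. Convergence for exact data

In this section $\delta=0$, and the iterates are denoted by $a_n$. If some $a_n$ solves (1.1), the sequence is continued as a constant. Case (ii) below is needed for the plain variant.

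**Theorem 5.1.** *Assume (4.1), and let $\gamma=\phi+C\|a^\dagger-a_0\|$. Suppose that either*

(i) *$\gamma<\arcsin\rho$, and every update is $\hat x$, or*

(ii) *$\gamma<\arcsin(\rho/2)$, and every update is an arbitrary point of $[\hat x,x_k]$.*

*Then no breakdown occurs, $\|a^\dagger-a_n\|$ is nonincreasing, and $a_n$ converges to a solution $a_*\in\mathcal B$ of (1.1).*

*Proof.* Write $e_n=a^\dagger-a_n$, $y_n=u-F(a_n)$ and $T_n=F'(a_n)$. If $\|e_n\|\le\|e_0\|$ and $y_n\neq0$, then (4.2) shows that Lemma 3.2 applies to $e=e_n$ with $\sigma=\sin\gamma$. By induction the iteration is well defined, and

$$a_{n+1}-a_n=T_n^\star v_n,\qquad\kappa\|y_n\|\|v_n\|\le\|e_n\|^2-\|e_{n+1}\|^2, \tag{5.1}$$

with $\kappa=2(\rho-\sigma)$ in case (i) and $\kappa=\rho-2\sigma$ in case (ii). It can be assumed that no $y_n$ vanishes. By (3.5) and (5.1), $\sum\|y_n\|^2<\infty$.

The remaining argument is that of [8] and [6, Theorem 4.2]. Since $y_n\to0$, there are infinitely many $l$ with $\|y_l\|\le\|y_i\|$ for all $i\le l$. For such $l$ and $i\le l$, (4.1) gives

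$$\|T_ie_l\|\le\|T_ie_i\|+\|T_i(a_l-a_i)\|\le3K\|y_i\| .$$

Consequently, for $n\le l$,

$$\begin{aligned}
\|a_l-a_n\|^2&=\|e_n\|^2-\|e_l\|^2-2\sum_{i=n}^{l-1}\langle v_i,T_ie_l\rangle\\
&\le\Big(1+\frac{6K}{\kappa}\Big)\Big(\|e_n\|^2-\lim_{j\to\infty}\|e_j\|^2\Big).
\end{aligned}$$

Comparing any two iterates with a later one of this kind shows that $\{a_n\}$ is a Cauchy sequence. Its limit satisfies $\|a^\dagger-a_*\|\le\|e_0\|$, so it lies in $\mathcal B$. It solves (1.1) because $y_n\to0$. □

## 6. Regularization for noisy data

The first result says that a small ball around a solution cannot be left once it has been entered.

**Proposition 6.1.** *Assume (4.1) and $\delta>0$. Let $a_*$ be a solution of (1.1) such that the closed ball of radius $\varepsilon$ around $a_*$ lies in $\mathcal B$, and let*

$$\phi+C\varepsilon+\arcsin(1/\tau)\le\arcsin\rho. \tag{6.1}$$

*If an iterate of Algorithm 2.1 lies in this ball, then no breakdown occurs afterwards, the distance to $a_*$ does not increase, and the algorithm terminates after at most $M^2\varepsilon^2/((1-\rho)^3\tau^2\delta^2)$ further steps.*

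*Proof.* Suppose that a step is taken from a point $a$ of the ball. Then $\|y\|>\tau\delta$, so the right-hand side of (4.2) is strictly smaller than $\arcsin\rho$. By Lemma 3.2 (a) the step is defined and reduces $\|a_*-a\|^2$ by at least $(1-\rho)^3\tau^2\delta^2/M^2$. □

With $a_*=a^\dagger$ this is a statement for all noise levels. Under (1.3), for example, the algorithm terminates for every $\delta>0$, with nonincreasing error, if $C\|a^\dagger-a_0\|\le\arcsin\rho-\arcsin(1/\tau)$. For small $\delta$ the last term is not needed, as the main result shows.

**Theorem 6.2.** *Assume (4.1), and let*

$$\phi+C\|a^\dagger-a_0\|<\arcsin\rho,\qquad\phi+\arcsin(1/\tau)<\arcsin\rho,$$

*where equality is allowed in the second condition if $C=0$. Then Algorithm 2.1 is regularizing, and its outputs converge to the limit $a_*$ of the iteration with exact data. In particular, this holds*

(a) *under (1.3), if $\rho\tau>1$ and $C\|a^\dagger-a_0\|<\arcsin\rho$;*

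(b) *under (1.4), for every $a_0\in\mathcal B$, if $\arcsin\eta+\arcsin(1/\tau)\le\arcsin\rho$.*

*Proof.* The limit $a_*\in\mathcal B$ exists by Theorem 5.1 (i). Every sufficiently small $\varepsilon>0$ meets the requirements of Proposition 6.1. Fix such an $\varepsilon$, and let $n$ be the first index with $\|a_n-a_*\|<\varepsilon$. Then $F(a_i)\ne u$ for $i<n$, since otherwise $a_i=a_*$.

Let $\delta_\nu\to0$. If $i<n$ and $a_i^{\delta_\nu}\to a_i$, then the residuals converge to $u-F(a_i)\ne0$, so the outer iteration does not stop at index $i$ for large $\nu$. By Lemma 3.3 the next iterate exists and converges to $a_{i+1}$. By induction, $a_n^{\delta_\nu}$ exists and lies within distance $\varepsilon$ of $a_*$ for large $\nu$. According to Proposition 6.1, the algorithm then terminates within the same distance. Since $\varepsilon$ can be taken arbitrarily small, the assertion follows.

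Statements (a) and (b) are the two instances of (4.1) listed in Section 4. □

Without backtracking the error may increase in the last outer steps. Under (1.3) the number of these steps is bounded, because the residuals decrease geometrically near a solution (cf. [10] and [9, Remark 3.1]). The plain variant may also depend discontinuously on the data. As in [13], this is handled by admitting several sequences for the exact data.

**Theorem 6.3.** *Assume (1.3), $\rho\tau>1$ and $C\|a^\dagger-a_0\|<\arcsin(\rho/2)$. Let $\delta_\nu\to0$, with data satisfying (1.2). Then for large $\nu$ the plain variant terminates without breaking down or leaving $\mathcal B$. Every subsequence of its outputs has a subsequence converging in norm to a solution of (1.1) in $\mathcal B$. If $a^\dagger$ is the only such solution, the outputs converge to $a^\dagger$.*

*Proof.* First a substitute for Proposition 6.1 is derived. Let $a_*\in\mathcal B$ be a solution, and fix $\sigma\in(1/\tau,\rho)$. Choose $\varepsilon_1>0$ so small that the closed ball $\mathcal B_1$ of radius $\varepsilon_1$ around $a_*$ lies in $\mathcal B$, and

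$$C\varepsilon_1+\arcsin\frac1\tau\le\arcsin\sigma,\qquad C\varepsilon_1+\arcsin\frac\rho4\le\arcsin\frac\rho3,\qquad q:=\frac{\rho+2C\varepsilon_1}{1-2C\varepsilon_1}\in(0,1).$$

Consider a step from $a_n^\delta\in\mathcal B_1$ with residual $y_n$, and call it *late* if $\|y_n\|<4\delta/\rho$. By (4.2) and Lemma 3.2 (c), the step is defined and multiplies the distance to $a_*$ by at most $G=1+\rho/(\rho-\sigma)$. If it is not late, then Lemma 3.2 (b), with $\rho/3$ in place of $\sigma$, shows that the distance does not increase. If $a_{n+1}^\delta\in\mathcal B_1$ as well, (1.3) gives

$$\|y_{n+1}\|\le\rho\|y_n\|+2C\varepsilon_1\big(\|y_n\|+\|y_{n+1}\|\big),$$

that is, $\|y_{n+1}\|\le q\|y_n\|$.

Choose $J\in\mathbb N$ with $4q^J\le\rho\tau$. While the iterates remain in $\mathcal B_1$, at most $J$ late steps can be started, since another one would start from a residual below $\tau\delta$. By induction, if some iterate lies within distance $\varepsilon\le G^{-J}\varepsilon_1$ of $a_*$, then all later ones lie within distance $G^J\varepsilon$. The geometric decay of the residuals then forces termination.

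Now take any subsequence of $\{\delta_\nu\}$. Suppose that $a_n^{\delta_\nu}\to a_n$ along a further subsequence, where $a_0,\dots,a_n$ are as in Theorem 5.1 (ii) and $F(a_n)\ne u$. By Lemma 3.3 one can pass to yet another subsequence along which $a_{n+1}^{\delta_\nu}$ exists and converges to some $a_{n+1}\in a_n+[\hat x,x_k]$. Continue in this way, stopping if a solution is reached, and take the diagonal subsequence if the process is infinite.

By Theorem 5.1 (ii), $a_n$ converges to a solution $a_*$. Hence, along the selected subsequence and for every $\varepsilon>0$, the noisy iteration enters the ball of radius $\varepsilon$ around $a_*$ for large $\nu$. By the first part of the proof it terminates, and its outputs converge to $a_*$. Since the initial subsequence was arbitrary, all assertions follow. □

## 7. Sharpness of the conditions

In this section $\mathbb C$ is regarded as a real Hilbert space. The first two examples satisfy (1.3) with $C=1$; other values $C>0$ are obtained by scaling the argument. They apply to Algorithm 2.1 and to the plain variant.

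**Example 7.1** (the radius). Let $\arcsin\rho<r\le\pi/2$, and let

$$F(t)=te^{it},\qquad\mathcal B=(0,2r),\qquad a^\dagger=r .$$

For $s,t\in\mathcal B$ and $h=t-s$ one has $R(t;s)=e^{is}\big(t(e^{ih}-1)-ish\big)$. Hence

$$h^2|F(t)-F(s)|^2-|R(t;s)|^2=t^2(h^2-2+2\cos h)+2st\,h(\sin h-h\cos h).$$

Both terms are nonnegative because $s,t>0$ and $|h|<\pi$. Thus (1.3) holds with $C=1$.

As $a_0\to0$ and $\delta\to0$, the first residual $y$ tends to $re^{ir}$, and $T=F'(a_0)$ tends to $1$. Therefore $\operatorname{dist}(y,\mathcal R(T))/|y|\to\sin r>\rho$. For every sufficiently small $a_0>0$ and all small $\delta$, the first inner iteration breaks down, although $C|a^\dagger-a_0|<r$. So $\arcsin\rho$ in Theorem 6.2 (a) cannot be replaced by a larger number, whatever the value of $\tau$.

**Example 7.2** (the condition $\rho\tau>1$). Let $\rho\tau\le1$, and let

$$F(t)=e^{it},\qquad\mathcal B=(-\pi/2,\pi/2),\qquad a^\dagger=0,\qquad u^\delta=1-\delta\quad(0<\delta<1).$$

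Condition (1.3) holds with $C=1$, since $|e^{ih}-1-ih|\le h^2/2$ and $|e^{ih}-1|\ge2|h|/\pi$ for $|h|\le\pi$. At a point $t\in(0,\pi/2)$ the residual $y=u^\delta-F(t)$ satisfies

$$|y|\ge\operatorname{dist}\big(y,\mathcal R(F'(t))\big)=1-(1-\delta)\cos t>\max\{\delta,\,1-\cos t\}. \tag{7.1}$$

Unless it breaks down, the inner iteration stops with $x_1=-(1-\delta)\sin t$. The next outer iterate then lies in $[t-\sin t,\,t)$ and depends continuously on $t$ and $\delta$.

Fix any $a_0\in(0,\pi/2)$ and $\delta_0\in(0,1)$, and suppose that no breakdown occurs for $\delta\in I=(0,\delta_0]$. Assume inductively that $a_n^\delta$ exists for all $\delta\in I$, is continuous in $\delta$, and is bounded below by a positive constant. Let $U$ be the set of $\delta\in I$ for which its residual satisfies $|y|>\tau\delta$.

The set $U$ is open in $I$, and by (7.1) it contains all small $\delta$. It is also closed in $I$: at a limit point of $U$, (2.3) and (7.1) give $\rho|y|>\delta$, and hence $|y|>\tau\delta$. So $U=I$, and the induction hypothesis carries over to $n+1$. It follows that the outer iteration never stops for any $\delta\in I$.

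Thus, however close $a_0>0$ is to $a^\dagger$, there are arbitrarily small $\delta$ for which the algorithm returns no result.

For (1.4) a more elaborate construction is needed, because the extremal nonlinearity has to be met at arbitrarily small residuals.

**Theorem 7.3.** *Let $0\le\eta<1$ and $\arcsin\eta+\arcsin(1/\tau)>\arcsin\rho$. Then there is an injective operator between Hilbert spaces, with bounded and Lipschitz continuous derivative, which satisfies (1.4) on the whole space, and a solution $a^\dagger$ with the following property. Every neighborhood of $a^\dagger$ contains an initial guess for which Algorithm 2.1 breaks down for a sequence of data satisfying (1.2) with $\delta\to0$.*

*Proof.* After decreasing $\eta$ if necessary, it can be assumed that $\eta<\rho$. Choose $\phi\ge0$ and $\psi>0$ with

$$\tau\sin\psi<1,\qquad\arcsin\rho<\phi+\psi<\pi/2,$$

where $\phi<\arcsin\eta$ if $\eta>0$, and $\phi=0$ if $\eta=0$.

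*Step 1: a plane curve.* Let $c=e^{-i\phi}\cos\phi-1$, so that $|c|=\sin\phi$. Given $\varepsilon>0$, take a smooth even function $\chi:\mathbb R\to[0,1]$ which is nonincreasing in $|t|$, equals $1$ near $0$, vanishes for $|t|\ge1/2$, and satisfies $|t\chi'(t)|\le\varepsilon$. A slowly varying function of $\log|t|$ has these properties. Put

$$f(t)=t+c\,t\chi(t).$$

For $0<|s|\le|t|$,

$$|s|\,|\chi(t)-\chi(s)|\le\varepsilon|s|\log(|t|/|s|)\le\varepsilon|t-s| .$$

Hence, for any $s\neq t$, the difference quotient of $t\chi(t)$ differs by at most $\varepsilon$ from $\mu=\min\{\chi(s),\chi(t)\}$. The derivative of $t\chi(t)$ at $s$ differs by at most $\varepsilon$ from $\chi(s)\in[\mu,1]$. It follows that

$$\begin{aligned}
|f(t)-f(s)-f'(s)(t-s)|&\le|c|\,(1-\mu+2\varepsilon)\,|t-s|,\\
|f(t)-f(s)|&\ge(1-|c|\mu-\varepsilon)\,|t-s| .
\end{aligned}$$

Since $1-|c|\mu\ge\max\{1-\mu,1-|c|\}$, the number $\varepsilon$ can be fixed so small that $f$ is injective and satisfies (1.4) on $\mathbb R$. Note that $f(t)=t\,e^{-i\phi}\cos\phi$ near $0$, and $f(t)=t$ for $t\ge1/2$.

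*Step 2: the operator.* For weights $0\le\omega_l\le4^{-l}$ define $F:\ell^2(\mathbb R)\to\ell^2(\mathbb C)$ by

$$F(a)=\big(\omega_lf(2^la^{(l)})\big)_{l\ge1},$$

where $a^{(l)}$ are the components of $a$. The derivative of $F$ is diagonal, bounded and Lipschitz continuous, and (1.4) follows by summing over the components. Take $a^\dagger=(2^{-l})$ and $a_0=0$, so that $u=(\omega_l)$. For $j\ge2$, let the $j$th data set be $u$ with $i\delta_j$ added to its $j$th component, where $\delta_j=\omega_j\tan\psi$. Denote by $F_j$ the operator obtained by replacing all $\omega_l$, $l>j$, with zero, and truncate the data accordingly.

Let $\omega_1=1/4$. Step 3 will show that, given $\omega_1,\dots,\omega_{j-1}>0$, there are arbitrarily small $\omega_j>0$ with the following property.

> (P$_j$) For $F_j$ and the $j$th data set there is an $N$ such that the iterates $a_0,\dots,a_N$ exist, their residuals satisfy $\|y_n\|>\tau\delta_j$, and the $j$th component of $y_N$ has distance greater than $\rho\|y_N\|$ from the line $\mathbb R\,f'(2^ja_N^{(j)})$.

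Since the derivative is diagonal, this means a breakdown at $a_N$. The property consists of finitely many strict inequalities. By Lemma 3.3 there is therefore an $\varepsilon_j>0$ such that it persists for $F$ whenever $\omega_l\le\varepsilon_j4^{-l}$ for all $l>j$. Choosing the weights successively gives an injective $F$ for which the algorithm breaks down on every one of these data sets, and $\delta_j\to0$.

*Step 3: choice of $\omega=\omega_j$.* Let $\zeta=1+i\tan\psi$ and $d=|\zeta|\sin(\phi+\psi)$. Then $\tau\tan\psi<|\zeta|<d/\rho$. Fix numbers $|\zeta|<L_0<L<d/\rho$. Choose $\bar s>0$ so small that $f$ is linear on $[-\bar s,\bar s]$ and

$$\tau\tan\psi<|\zeta-f(s)|<L_0,\qquad|s|\le\bar s. \tag{7.2}$$

For an iterate $a_n$ put $s_n=2^ja_n^{(j)}$. The $j$th component of the noisy residual is $\omega(\zeta-f(s_n))$. If $|s_n|\le\bar s$, its distance from $\mathbb Rf'(s_n)$ is $\omega d$.

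Let $e_n$ be the vector $a^\dagger-a_n$ with all components $l\ge j$ replaced by zero, and let $\kappa=\min_{l<j}2^l\omega_l$. If $\|e_n\|<2^{-j}$, then $2^la_n^{(l)}>1/2$ for $l<j$. In that region the first $j-1$ components of $F$ are linear, so the first $j-1$ components of the residual are those of $F'(a_n)e_n$. In particular,

$$\|e_n\|\le\|y_n\|/\kappa. \tag{7.3}$$

First run the algorithm for $F_{j-1}$ with exact data, and denote the residuals by $\bar y_n$. In this run $s_n=0$. Theorem 5.1 (i) and the injectivity of $f$ give $e_n\to0$ and $\bar y_n\to0$. No $\bar y_n$ vanishes: $\bar y_0\neq0$, and $\bar y_{n+1}=0$ would imply $\rho\|\bar y_n\|=\|R(a_{n+1};a_n)\|\le\eta\|\bar y_n\|$. Fix $n_0$ so large that

$$\|e_{n_0}\|<2^{-j},\qquad\frac{2^j\|\bar y_{n_0}\|}{\kappa(1-\rho)}<\bar s .$$

Now put $\omega=\rho^{N-n_0}\|\bar y_{n_0}\|/L$ with $N>n_0$, and run the algorithm for $F_j$ with the $j$th data set. As $N\to\infty$ one has $\omega\to0$. By Lemma 3.3 the iterates up to index $n_0$ exist for large $N$ and converge to those of the exact run. For large $N$ their residuals therefore exceed $\tau\delta_j$, and

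$$\|e_{n_0}\|<2^{-j},\qquad|s_{n_0}|+\frac{2^j\|y_{n_0}\|}{\kappa(1-\rho)}<\bar s,\qquad L_0\,\omega<\rho^{N-n_0}\|y_{n_0}\|<\frac{d\,\omega}{\rho}. \tag{7.4}$$

It is claimed that, for $n_0\le n\le N$,

$$\|e_n\|<2^{-j},\qquad\|y_n\|=\rho^{n-n_0}\|y_{n_0}\|,\qquad|s_n|\le|s_{n_0}|+\frac{2^j}{\kappa}\sum_{p=n_0}^{n-1}\|y_p\| . \tag{7.5}$$

By (7.4) these relations imply $|s_n|<\bar s$, and then $\|y_n\|>\tau\delta_j$ by (7.2). Suppose that they hold up to some $n<N$. Then (7.2) and (7.4) give

$$\|y_n-F_j'(a_n)e_n\|=\omega|\zeta-f(s_n)|<L_0\,\omega<\rho\|y_n\| .$$

By Lemma 3.2 (a) the next step is defined, and $\|e_n-\hat x\|\le\|e_n\|$. Looking at the components of $e_n-\hat x$ and using (7.3), one obtains

$$\|e_{n+1}\|\le\|e_n\|,\qquad|s_{n+1}-s_n|\le2^j\|y_n\|/\kappa .$$

Hence $a_n$ and $a_{n+1}$ both lie in a convex open set on which $F_j$ is linear, and $\|y_{n+1}\|=\rho\|y_n\|$. This proves (7.5). At $n=N$, (7.4) gives $\rho\|y_N\|<\omega d$, which is (P$_j$).

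*Step 4: initial guesses near the solution.* On the Hilbert sum of countably many copies of $\ell^2(\mathbb R)$ consider

$$(b_p)_{p\ge1}\mapsto\Big(p^{-2}\big(F(a^\dagger+p\,b_p)-u\big)\Big)_{p\ge1}.$$

This operator is injective, has a bounded and Lipschitz continuous derivative, satisfies (1.4), and maps $0$ to $0$. Start from $b_p=-a^\dagger/p$ for one index $p$, with all other blocks zero, and put the noise into block $p$. The iteration stays in that block and is a rescaled copy of the one above. These initial guesses tend to the solution $0$ as $p\to\infty$. □

## 8. Concluding remarks

The condition $\rho\tau>1$ prevents the inner iteration from aiming below the noise level. It can be traded for a safeguard of the kind used in [15]. Fix $1<\tau'<\tau$, and use in each step the tolerance $\max\{\rho,\tau'\delta/\|y\|\}$, which is at most $\max\{\rho,\tau'/\tau\}<1$. The continuous function $\arcsin\max\{\rho,\tau't\}-\arcsin t$ has a positive minimum on $[0,1/\tau]$. Under (1.3) the proof of Proposition 6.1 therefore applies for small $\varepsilon$, with the tolerance bound in place of $\rho$ in the step count. The safeguard is inactive in the finitely many initial steps considered in the proof of Theorem 6.2 once $\delta$ is small. Hence, under (1.3) and for $C\|a^\dagger-a_0\|<\arcsin\rho$, the safeguarded algorithm is regularizing for all $0<\rho<1$ and $\tau>1$.

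Backtracking was introduced in [6] for the sake of stability, but it also affects the radius. The function $F(t)=te^t$ on $\mathcal D(F)=\mathcal B=(0,2r)$, with $a^\dagger=r$, satisfies (1.3) with $C=1$. Indeed, it is convex and increasing, and with $h=t-s$,

$$h\big(F(t)-F(s)\big)-R(t;s)=te^s(he^h-e^h+1)\ge0 .$$

For small $a_0$ and $\delta$, the first iterate of the plain variant is close to $re^r$, which lies outside $\mathcal B$ if $r>\log2$. The best bound for $C\|a^\dagger-a_0\|$ in Theorem 6.3 thus lies between $\arcsin(\rho/2)$ and $\min\{\arcsin\rho,\log2\}$. Its exact value is not determined here, nor is the exact parameter region of the plain variant under (1.4).

## REFERENCES

[1] J. Baumeister, B. Kaltenbacher, and A. Leitão, *On Levenberg-Marquardt-Kaczmarz iterative methods for solving systems of nonlinear ill-posed equations*, Inverse Probl. Imaging, 4 (2010), pp. 335–350.

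[2] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[3] J. Gao, X. Lu, and L. Tian, *Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems*, arXiv:2611.33677, 2026.

[4] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow, 1995.

[5] M. Hanke, *A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems, 13 (1997), pp. 79–95.

[6] M. Hanke, *Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems*, Numer. Funct. Anal. Optim., 18 (1997), pp. 971–993. Numbering as in Preprint 280, Universität Kaiserslautern, 1996.

[7] M. Hanke, *A note on the nonlinear Landweber iteration*, Numer. Funct. Anal. Optim., 35 (2014), pp. 1500–1510.

[8] M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), pp. 21–37.

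[9] Q. Jin, *On the order optimality of the regularization via inexact Newton iterations*, Numer. Math., 121 (2012), pp. 237–260. Numbering as in arXiv:1111.1883.

[10] A. Lechleiter and A. Rieder, *Towards a general convergence theory for inexact Newton regularizations*, Numer. Math., 114 (2010), pp. 521–548.

[11] A. Leitão and B. F. Svaiter, *On a family of gradient type projection methods for nonlinear ill-posed problems*, arXiv:2011.06302.

[12] F. Margotti, M. Pauleti, and A. Rieder, *Inexact Newton regularizations with uniformly convex stability terms: a unified convergence analysis*, CRC Preprint 2023/12, Karlsruhe Institute of Technology, 2023.

[13] F. Margotti and A. Rieder, *An inexact Newton regularization in Banach spaces based on the nonstationary iterated Tikhonov method*, J. Inverse Ill-Posed Probl., 23 (2015), pp. 373–392.

[14] L. Qiu and E. J. Davison, *Feedback stability under simultaneous gap metric uncertainties in plant and controller*, Systems Control Lett., 18 (1992), pp. 9–22.

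[15] A. Rieder, *On the regularization of nonlinear ill-posed problems via inexact Newton iterations*, Inverse Problems, 15 (1999), pp. 309–327.

[16] A. Rieder, *Inexact Newton regularization using conjugate gradients as inner iteration*, SIAM J. Numer. Anal., 43 (2005), pp. 604–622.
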